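# Near-Optimal Column-Based Matrix Reconstruction for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well $r$ columns can reconstruct a real matrix with prescribed singular values, in the worst case, up to an absolute constant factor and $O(\sqrt r)$ extra columns. The answer is an explicit sequence computed from the singular values. It is valid for every spectrum and every unitarily invariant norm, and neither loss depends on the size of the matrix. For the Frobenius norm we also obtain the leading constant: every spectrum admits a matrix with $n$ columns whose best $r$ columns leave at least $1-\varepsilon$ times the expected squared error of volume sampling with $r+O_\varepsilon(\sqrt{r\log(en/r)})$ columns. The term $\sqrt r$ in the first result is of optimal order if the Goreinov–Tyrtyshnikov–Zamarashkin conjecture holds.

## 1 Introduction

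Let $X$ be a real matrix with $n$ columns. We call the eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ of $X^TX$ the *spectrum* of $X$. The best rank-$k$ approximation of $X$ has squared Frobenius error $\tau_k=\sum_{i>k}\sigma_i$. If we project $X$ onto the span of a set $C$ of its own columns instead, the residual is $X_C^\perp X$, where $X_C^\perp$ projects onto the orthogonal complement of that span.

Volume sampling picks a set $C$ of $r$ columns with probability proportional to $\det(X_C^TX_C)$. Its expected squared Frobenius error depends only on the spectrum [10]. It equals

$$V_r=(r+1)\,\mathbb S_{r+1}(\sigma)/\mathbb S_r(\sigma),$$

where $\mathbb S_r$ is the $r$th elementary symmetric polynomial. The Eckart–Young theorem and the bound of Guruswami and Sinop [14] give

$$\tau_r\ \le\ V_r\ \le\ \frac{r+1}{r+1-k}\,\tau_k\qquad(0\le k\le r).\tag{1.1}$$

They also give one family of spectra on which their bound is nearly optimal when $r\gg k$.

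This leaves a broader question. Given an arbitrary spectrum and a norm, how small an error can $r$ columns guarantee? For the Frobenius norm, the tightness of $V_r$ on a given spectrum is posed as an open problem in [1, Section 4.2].

We assume $\sigma_n>0$ and set $V_m=0$ for $m\ge n$. For $m<n$ define

$$\delta_m=\frac{V_m}{m+1},\qquad v_m=\sum_i\frac{\sigma_i\delta_m}{(\sigma_i+\delta_m)^2},\qquad \rho^{(m)}_j=\min\Big\{\sigma_j,\ \frac{V_{m+j-1}}{j+v_m}\Big\}.$$

Let $D_m$ be the diagonal matrix with entries $(\rho^{(m)}_j)^{1/2}$, $j\le n$, and let $D_m=0$ for $m\ge n$. Our main theorem says that $D_r$ describes the worst-case residual.

**THEOREM 1.1.** *There is an absolute constant $c>0$ such that the following hold for every positive spectrum $\sigma$ and every $1\le r<n$.*

*(a) Every $X$ with spectrum $\sigma$ has a set $C$ of $r$ columns such that*
$$\|X_C^\perp X\|_\xi\le c^{-1}\|D_r\|_\xi$$
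*for all unitarily invariant norms $\xi$ simultaneously. A randomized algorithm finds $C$ in an expected polynomial number of arithmetic operations.*

*(b) For every unitarily invariant norm $\xi$ there is an $X$ with spectrum $\sigma$ such that every set $C$ of $r$ columns satisfies*
$$\|X_C^\perp X\|_\xi\ge c\,\|D_m\|_\xi\qquad\text{for all integers } m\ge r+740\sqrt r .$$

We have not optimized the constants. For the Frobenius norm we can compare with volume sampling directly. Let $W_r$ be the supremum of $\min_{|C|=r}\|X_C^\perp X\|_F^2$ over all $X$ with spectrum $\sigma$. Thus $W_r\le V_r$.

**THEOREM 1.2.** *For every positive spectrum $\sigma$ and every $1\le r<n$:*

*(a) $W_r\ge V_m/500$ for all integers $m\ge r+740\sqrt r$.*

*(b) $V_r\le O(\sqrt r)\cdot W_r$.*

*(c) For $0<\varepsilon<1$ there is an integer $t=O\big(\varepsilon^{-1}\log(2/\varepsilon)\sqrt{r\log(en/r)}\big)$ with $W_r\ge(1-\varepsilon)V_{r+t}$. A matrix with uniformly random right singular vectors witnesses this with probability at least $1-(en/r)^{-r}$.*

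*The implied constants are absolute.*

**COROLLARY 1.3.** *(a) If $r\to\infty$ and $(r-k)/\sqrt{r\log r}\to\infty$, then the supremum of $W_r/\tau_k$ over all spectra is $(1-o(1))\frac{r+1}{r+1-k}$.*

*(b) If $\sigma_i=i^{-\alpha}$ with $\alpha>1$ fixed, and $r$ and $n/r$ tend to infinity, then*
$$W_r=(1+o(1))\Big(\frac{\pi}{\alpha\sin(\pi/\alpha)}\Big)^{\alpha}r^{1-\alpha}.$$

Our results leave a window of $O(\sqrt r)$ columns undecided. Narrowing it in Theorem 1.1(b) would refute a conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [13], which implies that some $k$ columns always achieve $\|X_C^\perp X\|_2^2\le n\sigma_{k+1}$. (See [18] for the case $k=2$.) Indeed, take $n=2k$, with $k$ very large eigenvalues and $k$ equal to $1$. For $1\le q\le k/2$ we have $\rho_1^{(k+q)}=\Theta(k^2/q^2)$, which is much larger than $n$ when $q=o(\sqrt k)$.

**1.1 Relation to previous work** The standard lower bounds for column selection choose a spectrum to suit the construction. Figure 1 lists them, with ratios referring to squared errors.

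| Paper | Spectra | Norm | Lower bound |
|---|---|---|---|
| This work | all | all unitarily invariant | $\Omega(1)\cdot\Vert D_{r+O(\sqrt r)}\Vert_\xi$ |
| This work | all | Frobenius | $(1-\varepsilon)V_{r+t}$ |
| [10] | one family | Frobenius | ratio $k+1-o(1)$ at $r=k$ |
| [11, 14] | one family | Frobenius | ratio $1+k/r-o(1)$ |
| [4] | one family | spectral | ratio $n/r-o(1)$ |
| [7] | specially constructed | Frobenius | several peaks as $r$ varies |

Figure 1: Lower bounds for column selection.

For a general spectrum, (1.1) and $W_r\ge\tau_r$ give $W_r\ge V_{2r}/2$ and $V_r\le(r+1)W_r$. Theorem 1.2 replaces $r$ by $O(\sqrt r)$ both in the number of extra columns and in the ratio.

Our upper bound combines two known tools. One is volume sampling [9, 10, 14]. The other is the barrier method [2], in the form for principal submatrices studied by Ravichandran [17]. Related spectral-norm bounds appear in [5] and, for sampling numbers, in [12].

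The main new work is in the lower bounds. The analogy between Gaussian projections and determinantal sampling appears in [8], for expected errors. We need a comparison that holds for every spectrum and fails with exponentially small probability. One auxiliary construction, Lemma 5.4, is a version for all singular values of a type of bound known in numerical integration [16].

**1.2 Our Techniques** Projecting out one Gaussian direction changes a product of consecutive values $V_m$ by an explicit ratio of two quadratic forms. Their coefficients are inclusion probabilities, so their moments can be bounded without reference to the spectrum. A product of about $\sqrt r$ consecutive values is concentrated enough for a union bound over $e^{O(r)}$ column sets. We prove this in Section 3.

Section 4 proves the upper bound. In Section 5 we remove the dependence on $n$ by grouping the columns into $O(r)$ cells, so that only $e^{O(r)}$ choices matter. We then pass from symmetric functions to individual singular values. Section 6 treats the Frobenius norm.

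## 2 Preliminaries and Notation

For a positive semidefinite matrix $K$ and a subspace $L$, define $K/L$ by

$$x^T(K/L)x=\min_{z\in L}\,(x-z)^TK(x-z).$$

For a set $C$ of coordinates, $K/C$ refers to the subspace they span. If $K=X^TX$, then $K/C=X^TX_C^\perp X$. The matrix $K/L$ increases with $K$ and decreases with $L$ in the semidefinite order. Writing $\sigma_j(\cdot)$ for the $j$th largest eigenvalue, we have

$$\sigma_{j+\dim L}(K)\le\sigma_j(K/L)\le\sigma_j(K).\tag{2.1}$$

If $K$ is invertible and $T$ is the complement of $C$, the nonzero block of $K/C$ is the inverse of $(K^{-1})_{TT}$. Notation such as $V_m(K)$ or $\tau_m(K)$ refers to the nonzero eigenvalues of $K$. Eigenvalues with out-of-range indices are zero.

**OBSERVATION 2.1.** *Suppose $\tilde K\succeq0$ has order at most $n$ and $\sigma_j(\tilde K)\le\sigma_j$ for all $j$. Raising eigenvalues gives a matrix $K\succeq\tilde K\oplus0$ with eigenvalues $\sigma$. Lower bounds on the eigenvalues or trace of $\tilde K/C$ that hold for all $|C|\le r$ also hold for $K/C$.*

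By Newton's inequalities, $V_m$ and $\delta_m$ are non-increasing in $m$. Define

$$d(\delta)=\sum_i\frac{\sigma_i}{\sigma_i+\delta},\qquad \pi_i^{(m)}=\frac{\sigma_i\,\mathbb S_{m-1}(\sigma\setminus\sigma_i)}{\mathbb S_m(\sigma)}.$$

The function $d$ is decreasing and convex. The numbers $\pi_i^{(m)}$ lie in $[0,1]$ and sum to $m$. The next lemma contains a form of Darroch's rule [6].

**LEMMA 2.2.** *For $m<n$ we have $\pi_i^{(m)}\le\frac{\sigma_i}{\sigma_i+\delta_m}\le\pi_i^{(m+1)}$, and hence $m\le d(\delta_m)\le m+1$. Consequently, for all $m$ and $\delta>0$,*

$$d(\delta)\le m\ \Rightarrow\ V_m\le(m+1)\delta,\qquad d(\delta)\ge m+1\ \Rightarrow\ V_m\ge(m+1)\delta.$$

*Proof.* Let $a,b,e$ be the values of $\mathbb S_{m-1},\mathbb S_m,\mathbb S_{m+1}$ at $\sigma\setminus\sigma_i$. Then $\mathbb S_m(\sigma)=\sigma_ia+b$ and $\mathbb S_{m+1}(\sigma)=\sigma_ib+e$. After clearing denominators, each of the first two inequalities becomes $ae\le b^2$, which follows from Newton's inequalities. Now sum over $i$ and use the monotonicity of $d$. ∎

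Let $p_i=\sigma_i/(\sigma_i+\delta)$ and $v=\sum_ip_i(1-p_i)$, so that $v=v_m$ when $\delta=\delta_m$. Replacing $\delta$ by $\delta/x$ turns $p_i$ into $xp_i/(1+(x-1)p_i)$. Hence, for $x\ge1$,

$$d(2\delta)\le d(\delta)-\tfrac v2,\qquad d(\delta/2)\ge d(\delta)+\tfrac v2,\qquad d(\delta/x)\le d(\delta)+xv.\tag{2.2}$$

For a non-negative sequence $a$, put $\Phi(a)=\|\mathrm{diag}(\sqrt{a_j})\|_\xi$. The function $\Phi$ is symmetric, monotone and subadditive, and $\Phi(xa)=\sqrt x\,\Phi(a)$. We also use a standard consequence of majorization [3, Chapters II and IV]. If $a$ and $b$ are non-increasing and $\prod_{j\le t}a_j\le\prod_{j\le t}b_j$ for all $t$, then $\Phi(a)\le\Phi(b)$.

## 3 Symmetric functions under random projection

**THEOREM 3.1.** *Let $K\succ0$ have order $n$. Let $L$ be a uniformly random subspace of dimension $r<n$, and put $Z=K/L$. Let $\theta,t,s$ be integers with $\theta\ge\sqrt r$, $t\ge4\theta$ and $s\ge0$. Each of the following fails with probability at most $e^{-\theta^2}$:*

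*(a) $V_s(Z)\ge\exp\big(-\frac\theta t(10+2\log\frac t\theta)\big)\,V_{r+s+t}(K)$.*

*(b) If $s\ge t$, then $V_{s+t}(Z)\le 4\,V_{r+s}(K)$.*

*For $t=4\theta$, the factor in (a) exceeds $1/25$.*

*Proof.* Both claims are trivial if $r+s+t>n$, so assume otherwise. Generate $L$ by $r$ independent standard Gaussian vectors and project them out one at a time.

*One step.* A vector $g$ takes the current matrix $Y$ to $Y'=Y-Ygg^TY/(g^TYg)$. Let $y_i$ be the nonzero eigenvalues of $Y$, and let $\gamma_i$ be the coordinates of $g$ along the corresponding eigenvectors. Given $Y$, the $\gamma_i$ are independent standard Gaussians. The matrix determinant lemma gives

$$(g^TYg)\det(I+xY')=\sum_iy_i\gamma_i^2\prod_{l\ne i}(1+xy_l).$$

Comparing coefficients, we get $(g^TYg)\,\mathbb S_{m-1}(Y')=\mathbb S_m(Y)\sum_i\pi_i^{(m)}\gamma_i^2$, where $\pi$ is computed from $y$. Put

$$P_m(Y)=\prod_{j=m}^{m+t-1}V_j(Y)=\frac{(m+t)!}{m!}\cdot\frac{\mathbb S_{m+t}(Y)}{\mathbb S_m(Y)}.$$

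Then $P_{m-1}(Y')=R_mP_m(Y)$, where

$$R_m=\frac{m+t\beta/\alpha}{m+t},\qquad \alpha=\frac1m\sum_i\pi_i^{(m)}\gamma_i^2,\qquad \beta=\frac1t\sum_i\big(\pi_i^{(m+t)}-\pi_i^{(m)}\big)\gamma_i^2 .$$

Using $m=r+s,\dots,s+1$ in the successive steps, we obtain

$$P_s(Z)=R\cdot P_{r+s}(K),\qquad R=\prod_{m=s+1}^{r+s}R_m.\tag{3.1}$$

*Two comparisons.* The vector $\pi^{(m)}$ is a convex combination of $0/1$ vectors with $m$ ones. By Lemma 2.2, $\pi^{(m+t)}-\pi^{(m)}$ is a convex combination of $0/1$ vectors with $t$ ones. So for convex $f$, conditionally on $Y$,

$$\mathbb Ef(\alpha)\le\mathbb Ef(\chi_m^2/m),\qquad \mathbb Ef(\beta)\le\mathbb Ef(\chi_t^2/t).$$

Both $\alpha$ and $\beta$ are increasing functions of the independent variables $\gamma_i^2$. By Harris's inequality [15], a positive power of one and a negative power of the other are non-positively correlated.

*Proof of (a).* The AM–GM inequality gives $R_m\ge(\beta/\alpha)^{t/(m+t)}$. With $u=u_m=\theta t/(m+t)\le t/4$, it follows that $\mathbb ER_m^{-\theta}\le\mathbb E\alpha^u\,\mathbb E\beta^{-u}$. The chi-square moment formula and the bounds $\log x-1/x\le(\log\Gamma)'(x)\le\log x$ yield

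$$\log\mathbb E\alpha^u\le u\log(1+2u/m),\qquad \log\mathbb E\beta^{-u}\le 4u(u+1)/t .$$

For $u<1$, the first bound holds because $\mathbb E\alpha^u\le1$. We sum over the $r$ values of $m$, using

$$\sum_m\frac{4u_m^2}t\le4\theta^2,\qquad \sum_m\frac{4u_m}t\le r\le\theta^2,$$

$$\sum_{m\le\theta}\theta\log\frac{3\theta}m\le3\theta^2,\qquad \sum_{m>\theta}\frac{2u_m^2}m\le\theta^2\Big(1+2\log\frac t\theta\Big).$$

The conditional bounds do not depend on $Y$, so they multiply. Thus $\mathbb ER^{-\theta}\le\exp(\theta^2(9+2\log\frac t\theta))$. By Markov's inequality, $R\ge\exp(-\theta(10+2\log\frac t\theta))$ except with probability $e^{-\theta^2}$. Finally, (3.1) gives $V_s(Z)^t\ge P_s(Z)\ge R\,V_{r+s+t}(K)^t$.

*Proof of (b).* Here every $m$ exceeds $t\ge4\theta$. Expand $R_m^\theta$ by the binomial theorem and apply the two comparisons to each term. With independent chi-square variables, this gives

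$$\mathbb ER_m^\theta\le\Big(\frac m{m+t}\Big)^\theta\,\mathbb E\Big(1+\frac{\chi_t^2}{\chi_m^2}\Big)^\theta=\prod_{j=1}^\theta\Big(1+\frac{2jt}{(m+t)(m-2j)}\Big)\le e^{4\theta^2t/m^2}.$$

Hence $\mathbb ER^\theta\le e^{4\theta^2}$, and $R\le e^{5\theta}$ except with probability $e^{-\theta^2}$. By (3.1), $V_{s+t}(Z)^t\le R\,V_{r+s}(K)^t$. The claim follows since $e^{5/4}<4$. ∎

## 4 Upper bound on column reconstruction

We first record a barrier argument in the style of [2, 17].

**LEMMA 4.1.** *If $Y\succ0$ has order greater than $s$, a greedy algorithm finds a set $C$ of $s$ coordinates with $\sigma_1(Y/C)\le\mathsf{Tr}(Y)/(s+1)$.*

*Proof.* Let $\varphi=\mathsf{Tr}(Y)$. We maintain a principal submatrix $B$ of $Y^{-1}$ and a number $b$ with $B\succ bI$ and $\mathsf{Tr}(B-bI)^{-1}\le\varphi$. Initially $B=Y^{-1}$ and $b=0$.

If $B$ has order at least $2$, then $H=(B-(b+1/\varphi)I)^{-1}$ is positive definite. Its eigenvalues satisfy $\sum_l h_l/(h_l+\varphi)\le1$. By Cauchy–Schwarz, $(\mathsf{Tr}H)^2\le\varphi\,\mathsf{Tr}H+\mathsf{Tr}H^2$.

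Deleting coordinate $i$ from $B$ lowers $\mathsf{Tr}H$ by $(H^2)_{ii}/H_{ii}$. For some $i$ this is at least $\mathsf{Tr}H^2/\mathsf{Tr}H\ge\mathsf{Tr}H-\varphi$. So one deletion lets us raise $b$ by $1/\varphi$. After $s$ deletions, the least eigenvalue of $B$ is at least $b+1/\varphi=(s+1)/\varphi$. ∎

*Proof of Theorem 1.1(a).* Write $K=X^TX$, $\delta=\delta_r$, $v=v_r$, $\rho=\rho^{(r)}$ and $\beta_j=V_{r+j-1}/(j+v)$. Let $s=\max\{0,\lfloor v/2\rfloor-1\}$. Then $v\le4(s+1)$, and $s\le r/2$ because $v\le r+1$. Lemma 2.2 and (2.2) give

$$V_{r-s}\le2V_r\le4V_{r+s}.\tag{4.1}$$

*The algorithm.* Choose a set $C_1$ of $r-s$ columns by volume sampling [9, 14]. The quantity $\det(K_{C_1C_1})\,\mathbb S_t(K/C_1)$ is the sum of $\det(K_{TT})$ over all $T\supseteq C_1$ of size $r-s+t$. Therefore

$$\mathbb E\,\mathbb S_t(K/C_1)=\frac1{t!}\prod_{i=1}^tV_{r-s+i-1}.$$

With probability at least $1/2$, $\mathbb S_t(K/C_1)$ is at most $3^t$ times its mean for every $t\ge1$. Resample until this holds. Then add $s$ columns using Lemma 4.1.

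Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the resulting matrix $K/C$. We have $\nu_1\le6V_r/(s+1)$, and for all $t$,

$$\prod_{i\le t}\nu_i\ \le\ \prod_{i\le t}\frac{12\,V_{r-s+i-1}}{i+s}\ \le\ \prod_{i\le t}240\,\beta_{\lceil i/2\rceil}.\tag{4.2}$$

For $t\le s$, the first inequality follows from the bound on $\nu_1$. For $t>s$, it follows from $\prod_{i\le t}\nu_i\le\mathbb S_t(K/C_1)$ and $\prod_{i\le t}(i+s)\le4^t\,t!$. The second inequality uses $V_{r-s+i-1}\le4V_{r+\lceil i/2\rceil-1}$. This holds by monotonicity when $i\ge2s$ and by (4.1) otherwise.

*Indices beyond $2r+1$.* Since $d(\delta_m)\le m+1$, we have $\sigma_{2m+2}\le\delta_m$. Taking $m=r+j-1$ gives $\sigma_{2(r+j)}\le2\beta_j$. By (2.1), both $\nu_{2(r+j)}$ and $\nu_{2(r+j)+1}$ are at most $2\rho_j$. These indices therefore contribute $O(\Phi(\rho))$.

*Indices up to $2r+1$.* As $\nu$ is non-increasing, it suffices to show $\Phi(\nu_1,\dots,\nu_J)=O(\Phi(\rho))$ for some $J\ge r/32$.

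If $v\ge r/8$, take $J=s+1$. For $j\le J$, (4.1) gives $\beta_j\ge V_r/(10(s+1))\ge\nu_j/60$. Also $\nu_j\le\sigma_j$, so $\nu_j\le60\rho_j$.

If $v<r/8$, take $J=\lceil r/2\rceil$ and $p_i=\sigma_i/(\sigma_i+\delta)$. For $j\le J$,

$$v\ge(1-p_j)\sum_{i\ge j}p_i\ge(1-p_j)\,r/2 .$$

Thus $\sigma_j=\delta p_j/(1-p_j)\ge3\delta r/(8v)\ge\beta_j/6$. So $\beta_j\le6\rho_j$ for $j\le J$, and (4.2) completes the proof. ∎

## 5 Lower bound for column-selection

We use the quantity

$$A_m=\inf\Big\{\frac{m\delta}{m-d(\delta)}\ :\ \delta>0,\ d(\delta)<m\Big\},$$

which is easy to compare between spectra. It is non-increasing in $m$ and vanishes for $m>n$.

**LEMMA 5.1.** *For $1\le m<n$ and $i\ge0$, we have $A_{m+i}\ge V_{m+i}/(2(i+v_m))$.*

*Proof.* Assume $m+i<n$, and let $d(\delta)<m+i$. Then $\delta>\delta_{m+i}$ by Lemma 2.2. The tangent to $d$ at $\delta_m$ has slope $-v_m/\delta_m$, so $d(\delta)\ge m-v_m\delta/\delta_m$. Hence

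$$\frac{(m+i)\delta}{m+i-d(\delta)}\ge\frac{m+i}{i/\delta+v_m/\delta_m}\ge\frac{(m+i)\delta_{m+i}}{i+v_m}.\qquad∎$$

The next lemma turns the conclusions of Theorem 3.1 into bounds on individual eigenvalues.

**LEMMA 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $r,t\ge1$, and let $K\succ0$ and $Z\succeq0$ have order at most $8192r$. Suppose that*

$$V_s(Z)\ge V_{r+s+t}(K)/25\quad(s\ge0),\qquad V_{s+t}(Z)\le4V_{r+s}(K)\quad(s\ge t).$$

*Then $\sigma_j(Z)\ge c_0A_{r+4j+2t}(K)$ for all $j\ge1$.*

*Proof.* Quantities without an argument refer to $K$. Put $m=r+2j+t$. We may assume that $m$ is less than the order of $K$, since otherwise the claimed bound is zero. Let $\delta=\delta_m$ and $v=v_m$. By (1.1),

$$\sum_{i\ge j}\sigma_i(Z)\ge V_{2j}(Z)/2\ge V_m/50.\tag{5.1}$$

Let $s=\lceil d(\delta/800)\rceil-r$. Lemma 2.2 and (2.2) give $2j+t\le s\le2j+t+2+800v$. We claim that $(s+t)\,\sigma_j(Z)=\Omega(V_m)$.

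If $r+s+1\le2(m+1)$, then

$$\tau_{s+t}(Z)\le V_{s+t}(Z)\le4V_{r+s}\le4(r+s+1)\delta/800\le V_m/100,$$

and the claim follows by subtracting this from (5.1). Otherwise $s>r$. Then the sum in (5.1) has at most $8192s$ terms, and the claim follows again.

Finally, testing the infimum at $2\delta$ and using (2.2) gives

$$A_{m+2j+t}\le\frac{4m\delta}{2j+t-1+v/2}=O\Big(\frac{V_m}{s+t}\Big).\qquad∎$$

We now construct two matrices. The first does most of the work.

**LEMMA 5.3.** *Let $\theta=\lceil91\sqrt r\rceil$ and $t=4\theta$. There is a matrix $K$ with eigenvalues $\sigma$ such that, for all $|C|=r$ and $1\le j\le r$,*

$$\mathsf{Tr}(K/C)\ge\frac{V_{r+t+1}}{500},\qquad \sigma_j(K/C)\ge\frac{c_0}{20}A_{r+4j+2t}-\frac{\tau_{16r}}{64r}.$$

*Proof.* Let $N=\min\{n,4096r\}$, and let $M$ be the largest power of two with $NM\le n$. Let $K_0$ have eigenvalues $\sigma_1,\dots,\sigma_N$ and uniformly random eigenvectors. Let $h_1,\dots,h_M$ be the normalized columns of a Hadamard matrix, with $h_1$ constant. Put

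$$\tilde K=K_0\otimes h_1h_1^T+I_N\otimes\sum_{l=2}^M\sigma_{lN}h_lh_l^T,\qquad \kappa=\sum_{l=2}^M\sigma_{lN}.$$

By Observation 2.1, it suffices to treat $\tilde K$. Either $\kappa=0$, or $N=4096r$ and $\kappa\le\tau_N/N$. In both cases $\kappa\le\tau_{16r}/(64r)$.

The matrix $\tilde K$ is the Gram matrix of vectors $M^{-1/2}(x_a\oplus y_{a,b})$ with $a\in[N]$ and $b\in[M]$. We call $a$ the *cell* of such a vector. The $x_a$ have Gram matrix $K_0$. The $y_{a,b}$ have squared norm $\kappa$, sum to zero within each cell, and are orthogonal across cells.

*Reduction to $N$ columns.* Given $|C|\le r$, let $H$ be the set of cells that $C$ meets at least twice. Put $h=|H|\le r/2$ and $r'=r-h$. Choose a set $S$ of $r'$ cells outside $H$ that includes every cell met exactly once. Enlarge the span of $C$ to the span $L$ of:

- all $x_a$ and $y_{a,b}$ with $a\in H$;
- one column from each cell of $S$, namely the column in $C$ if there is one.

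On the cells outside $H$, define

$$K_H=K_0/H+\kappa I,\qquad Z=K_H/S.$$

Take one vector $x_a\oplus y_{a,b}$ from each cell outside $H\cup S$. Whichever vectors we take, their components orthogonal to $L$ have Gram matrix equal to the nonzero block of $Z$. Summing over columns gives $\mathsf{Tr}(\tilde K/C)\ge\mathsf{Tr}(Z)$. Testing on vectors that are constant within each of these cells removes the parts $y_{a,b}$. This gives $\sigma_j(\tilde K/C)\ge\sigma_j(Z)-\kappa$.

*Union bound.* For fixed $H$, the law of $K_H$ is invariant under orthogonal conjugation. So, conditionally on the eigenvalues of $K_H$, Theorem 3.1 applies to the eigenvalues of $Z$. There are at most $3^N$ pairs $(H,S)$, and only the values $s<N$ matter. Since $\theta^2\ge2N$, the total failure probability is at most $2N3^Ne^{-2N}<1$. Fix a $K_0$ for which nothing fails. By Lemma 5.2, for all $(H,S)$,

$$\mathsf{Tr}(Z)\ge V_{r'+t}(K_H)/25,\qquad \sigma_j(Z)\ge c_0A_{r'+4j+2t}(K_H).\tag{5.2}$$

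*Comparison of spectra.* Let $d_0$ and $d_H$ denote the function $d$ for $K_0+\kappa I$ and $K_H$. By (2.1), $d_H\ge d_0-h$. We claim that

$$d_0(\delta)<1024r\quad\Longrightarrow\quad d(10\delta)\le d_0(\delta).\tag{5.3}$$

This is clear if $N=n$, so let $N=4096r$ and $\omega=\sigma_N+\kappa$. Group the eigenvalues in blocks of $N$. Since $n<2NM$, we get $\tau_N\le N\sigma_N+2N\kappa\le2N\omega$. Therefore

$$d(10\delta)\le d_0(10\delta)+\frac{N\omega}{5\delta}.$$

As $d_0(\delta)<N/4$, at least $N/2$ eigenvalues of $K_0+\kappa I$ lie in $[\omega,\delta]$. Each contributes at least $2\omega/(5\delta)$ to $d_0(\delta)-d_0(10\delta)$. This proves (5.3).

Note that $t\le368\sqrt r$, so $5r+2t<1024r$. For the trace bound, assume $r+t+1<n$ and let $\delta=\delta_{r+t+1}$. By (5.3), $d_0(\delta/10)\ge r+t+1$, so $d_H(\delta/10)\ge r'+t+1$. Lemma 2.2 then gives

$$V_{r'+t}(K_H)\ge(r'+t+1)\delta/10\ge V_{r+t+1}/20 .$$

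For the eigenvalue bound, let $m'=r'+4j+2t$ and $m=m'+h\le2m'$. If $d_H(\delta)<m'$, then (5.3) gives $m-d(10\delta)\ge m'-d_H(\delta)$. Hence $A_m\le20A_{m'}(K_H)$. Substituting both estimates in (5.2) proves the lemma. ∎

The second matrix compensates for the subtracted term.

**LEMMA 5.4.** *There is a matrix $K$ with eigenvalues $\sigma$ such that, for all $|C|=r$ and $1\le j\le r$,*

$$\sigma_j(K/C)\ge\min\Big\{\frac{\sigma_{4j-3}}4,\ \frac{\tau_{16r}}{64r}\Big\}.$$

*Proof.* Let $2^q\le n<2^{q+1}$. Let $E_l$ be the projection of $\mathbb R^{2^q}$ onto the vectors that are constant on each of the $2^l$ dyadic intervals of level $l$. Put $\mu_l=\sigma_{2^l}$, so $\mu_{q+1}=0$, and define

$$\tilde K=\sum_{l=0}^q(\mu_l-\mu_{l+1})E_l .$$

Observation 2.1 applies to $\tilde K$. We may assume $4j-3\le n$. Take $b=0$ if $j=1$, and otherwise choose $b$ with $2(j-1)\le2^b\le4(j-1)$.

Dropping the terms with $l<b$ decreases $\tilde K$ and makes it block diagonal over the intervals of level $b$. More than half of these intervals, hence at least $j$, contain at most $2r/2^b$ points of $C$. It suffices to find a large enough residual eigenvalue in each such block.

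Let $u$ be the constant unit vector of the block, and let $z$ be supported on its points of $C$. If $\langle z,u\rangle\le1/2$, the quadratic form at $u-z$ is at least $\mu_b/4$.

Otherwise, consider a level $l$ with $2^l\ge8r$. Let $u'$ be the restriction of $u$ to the level-$l$ intervals that meet $C$. Then $\|u'\|^2\le2r/2^l\le1/4$ and $\langle z-u,u'\rangle\ge1/4$. Since $E_lu'=u'$, we obtain $\|E_l(u-z)\|^2\ge2^l/(32r)$. The quadratic form is thus at least

$$\frac1{32r}\sum_{2^l\ge8r}(\mu_l-\mu_{l+1})2^l\ \ge\ \frac1{64r}\sum_{2^l\ge8r}\mu_l2^l\ \ge\ \frac{\tau_{16r}}{64r}.\qquad∎$$

*Proof of Theorem 1.1(b).* We may assume $m<n$. Let $a$ and $b$ be the residual eigenvalue sequences of the matrices in Lemmas 5.3 and 5.4, each for its best set of $r$ columns in the norm $\xi$. Note that $m\ge r+2t+4$. For $j\le r$, the two lemmas and Lemma 5.1 give

$$a_j+b_j\ge\Omega(1)\cdot\min\{\sigma_{4j-3},\,A_{m+4j-4}\}\ge\Omega(1)\cdot\rho^{(m)}_{4j-3}.$$

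For $j>r$, (2.1) gives $a_j\ge\sigma_{j+r}\ge\rho^{(m)}_{4j-3}$. Since $\rho^{(m)}$ is non-increasing,

$$\|D_m\|_\xi\le4\,\Phi\big((\rho^{(m)}_{4j-3})_j\big)=O\big(\Phi(a)+\Phi(b)\big).$$

So $X=K^{1/2}$ works for one of the two matrices. ∎

## 6 Bounds for the Frobenius norm

*Proof of Theorem 1.2.* Part (a) is the trace bound of Lemma 5.3.

For (c), let $X=\mathrm{diag}(\sqrt{\sigma_i})\,U$ with $U$ uniformly random in the orthogonal group. Any fixed $r$ columns of $U$ span a uniformly random subspace. Apply Theorem 3.1(a) with $s=0$, with $\theta=\lceil\sqrt{2r\log(en/r)}\rceil$, and with $t/\theta$ a large enough multiple of $\varepsilon^{-1}\log(2/\varepsilon)$. Since $V_0(Z)=\mathsf{Tr}(Z)$, a union bound over at most $(en/r)^r$ sets proves the claim.

For (b), let $q=\lceil740\sqrt r\rceil$, $\delta=\delta_r$, $p_i=\sigma_i/(\sigma_i+\delta)$ and $b=\sum_{i>r}p_i$. Since $d(\delta)\ge r$, we have $\sum_{i\le r}(1-p_i)\le b$. By (1.1), $\delta\le\tau_r$, so $b\ge\tau_r/(\tau_r+\delta)\ge1/2$. There are three cases.

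*Case $b>q$.* Then $W_r\ge\tau_r\ge b\delta\ge V_r/(2\sqrt r)$.

*Case $6qp_{r+1}\le b\le q$.* Put $x=6q/b\le12q$. We have $xp_i\le1$ for $i>r$, so

$$d(\delta/x)\ge r-b+xb/2\ge r+q+1 .$$

Lemma 2.2 gives $V_{r+q}\ge V_r/(12q)$, and part (a) applies.

*Case $b<6qp_{r+1}$.* By the Schur–Horn theorem, there is a matrix with eigenvalues $\sigma_1,\dots,\sigma_{r+1}$ whose inverse has constant diagonal. Any $r$ of its coordinates leave residual trace $(r+1)/\sum_{i\le r+1}\sigma_i^{-1}$. Moreover,

$$\sum_{i\le r+1}\frac\delta{\sigma_i}=\sum_{i\le r+1}\frac{1-p_i}{p_i}\le\frac{b+1}{p_{r+1}}\le18q .$$

Observation 2.1 now gives $W_r\ge V_r/(18q)$. ∎

*Proof of Corollary 1.3.* For (a), the upper bound is (1.1). For the lower bound take $n=r^2$, with $k$ eigenvalues equal to $\Lambda$ and the rest equal to $1$. Letting $\varepsilon\to0$ slowly in Theorem 1.2(c) keeps $t=o(r-k)$. As $\Lambda\to\infty$,

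$$\frac{V_{r+t}}{\tau_k}\ \longrightarrow\ \frac{r+t+1}{r+t+1-k}\cdot\frac{n-r-t}{n-k}=(1-o(1))\,\frac{r+1}{r+1-k}.$$

For (b), let $c_\alpha=\int_0^\infty(1+y^\alpha)^{-1}dy=\pi/(\alpha\sin(\pi/\alpha))$. For fixed $x>0$, a Riemann sum gives $d((x/r)^\alpha)\sim c_\alpha r/x$. By Lemma 2.2, $V_m\sim c_\alpha^\alpha r^{1-\alpha}$ whenever $m\sim r$. This proves the upper bound. The same asymptotics hold for the first $\min\{n,r^2\}$ eigenvalues. Applying Theorem 1.2(c) to those, and then Observation 2.1, proves the lower bound. ∎
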